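# Grid-Uniform Copulas and Unknown Marginals: A Sharp Barrier for Every Prior and an Efficient Bayesian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A main reason to place a prior on a copula is to obtain a posterior distribution that also accounts for uncertainty about the marginals. We study whether grid-uniform copulas achieve this when the marginals are parametric and the true copula is smooth. With $n$ observations and $m=O(\sqrt n)$ equal intervals per axis, no prior with a consistent posterior satisfies the Bernstein–von Mises theorem for the marginal parameters. The threshold $\sqrt n$ is sharp. Below it, every consistent posterior that locates the marginals to within the order of one grid cell gives credible intervals whose average coverage tends to zero. We then fix the grid on the scale of the data instead of the scale of the copula. The resulting posterior is consistent and satisfies the Bernstein–von Mises theorem with the semiparametric efficient variance, without any smoothness assumption on the copula.

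## 1 Introduction

A central task in multivariate analysis is to learn about each variable while accounting for its dependence on the others. Copulas separate the two parts of this task. If the marginal distributions $F_{j,\theta}$, with densities $f_{j,\theta}$, are indexed by a Euclidean parameter $\theta$, the joint density is

$$
p_{\theta,c}(y)=c\big(F_{1,\theta}(y_1),\ldots,F_{d,\theta}(y_d)\big)\prod_{j=1}^d f_{j,\theta}(y_j),
$$

where $c$ is a density on $[0,1]^d$ with uniform marginals. Fitting each marginal separately estimates $\theta$ at rate $n^{-1/2}$, but it generally wastes information. Medovikov et al. (2024) derived the efficiency bound for $\theta$ when $c$ is unknown, and attained it by sieve maximum likelihood under smoothness conditions.

A Bayesian treatment requires a tractable class of copulas. Guillotte and Perron (2012) used bivariate densities that are constant on the cells of a grid. Kuschinski and Jara (2021) developed these *grid-uniform copulas* in any dimension, with spatial smoothing priors and a sampler based on rectangle exchanges. Their motivation was that pseudo-likelihood methods do not properly quantify the uncertainty due to unknown marginals. However, they did not study whether the full posterior does so, and their main illustration takes the marginals as known.

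The usual guarantee of this kind is a semiparametric Bernstein–von Mises (BvM) theorem. Sufficient conditions are given by Bickel and Kleijn (2012), Castillo and Rousseau (2015) and Rosa (2026). The last two treat histograms, but with bins that do not move with a parameter. Smith et al. (2023) obtain normal limits for cut posteriors in parametric copula models. Failures such as those of Diaconis and Freedman (1986) and Castillo and Rousseau (2015) concern particular priors.

In the grid-uniform model, changing $\theta$ moves observations across cell boundaries, so the likelihood has jumps. Fitting a step function to a smooth truth is known to produce rough criterion functions and cube-root asymptotics (Kim and Pollard, 1990; Banerjee and McKeague, 2007). Jun et al. (2015) study quasi-posteriors built from such criteria. These works suggest a difficulty, but they concern an explicit criterion of fixed dimension. Here the jumps shrink as the grid is refined, and one might hope that integrating over a well-chosen prior would remove their effect.

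In this paper we show that no prior removes it unless $m/\sqrt n\to\infty$, which requires far more than $n^{d/2}$ cells. We also show that a small change in the model gives efficient and calibrated inference on a slowly growing grid. Section 2 proves an inequality for integrated likelihoods that holds for every prior. Section 3 derives the sharp threshold and the failure of credible intervals. Section 4 introduces anchored grids and proves the efficient BvM theorem. Section 5 applies the results to the priors in current use. We close with some remarks.

## 2 Grid-uniform copulas with unknown marginals

### 2.1 Definition

We observe an i.i.d. sample $Y_1,\ldots,Y_n$ from $p_0=p_{\theta_0,c_0}$ on $\mathbb R^d$, $d\ge2$. The parameter is $\theta=(\theta_1,\ldots,\theta_d)\in\Theta=\prod_j\Theta_j$, and $\theta_0$ is an interior point. The $j$th marginal depends only on $\theta_j$. We write $\ell_{j,\theta}=\log f_{j,\theta}$ and use dots for derivatives in $\theta$. Probabilities and expectations refer to $p_0$ unless otherwise indicated. Throughout we assume the following.

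**(M)** Each $\Theta_j$ is compact and convex, and $\theta_j$ is identifiable. The density $f_{j,\theta}$ is positive exactly on an open interval that does not depend on $\theta$. The function $\ell_{j,\theta}(y)$ is twice continuously differentiable in $(\theta,y)$, and

$$
\int \sup_\theta f_{j,\theta}\;\sup_\theta\big(1+|\dot\ell_{j,\theta}|^2+|\ddot\ell_{j,\theta}|\big)\,dy<\infty .
$$

For every $\theta$ and $x\ne0$, we have $x^T\partial\ell_{j,\theta}(y)/\partial\theta_j\neq0$ for almost every $y$.

The normal, logistic and gamma families satisfy (M). The condition gives $\|f_{j,\theta}-f_{j,\theta'}\|_1=O(|\theta-\theta'|)$. It also gives a constant $b_0>0$ such that

$$
\max_j\|F_{j,\theta}-F_{j,\theta_0}\|_\infty\ge b_0|\theta-\theta_0|. \tag{1}
$$

This follows by differentiation near $\theta_0$, and by identifiability and compactness elsewhere.

Let $\mathcal E_M$ be the event that each marginal empirical distribution function is within $M/\sqrt n$ of the true one. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $P(\mathcal E_M)\ge1-2de^{-2M^2}$. Applied under $p_{\theta,c}$, the same inequality and (1) give, for every copula density $c$,

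$$
E\Big[1_{\mathcal E_M}\prod_i\frac{p_{\theta,c}}{p_0}(Y_i)\Big]\le2\exp\big\{-2(b_0\sqrt n|\theta-\theta_0|-M)_+^2\big\}. \tag{2}
$$

Except in Section 4, we also assume the following.

**(C)** The density $c_0$ is positive and continuously differentiable on $(0,1)^d$, and the first variable is not independent of the others.

Under (C), the open set $\mathcal U=\{u:\partial_uc_0(u,w)\ne0\text{ for some }w\in(0,1)^{d-1}\}$ is nonempty. We focus on the first marginal, and write $\beta=\theta_1$, $F_\beta=F_{1,\theta}$ and $\ell_\beta=\ell_{1,\theta}$.

Let $\mathcal C_m$ be the polytope of copula densities that are constant on the $m^d$ cells of the equally spaced grid. Let $c_{0,m}\in\mathcal C_m$ be the cellwise average of $c_0$. We take $m=m_n\to\infty$. A *prior* is any sequence of probability distributions $\Pi_n$ on $\Theta\times\mathcal C_m$. It need not make $\theta$ and $c$ independent, and it may even depend on $p_0$.

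**Definition 1.** The posterior is *consistent* if $\Pi_n(\|p_{\theta,c}-p_0\|_1>\epsilon\mid Y)\to0$ in probability for every $\epsilon>0$. It has the *BvM property* if there are a positive definite matrix $V$ and random vectors $X_n=O_P(1)$ such that the total variation distance between the posterior law of $\sqrt n(\beta-\beta_0)$ and $N(X_n,V)$ tends to zero in probability.

This definition asks for neither efficiency nor correct centering.

### 2.2 Cuts and phases

Apply the true marginal distribution functions to the data. This gives observations $(U_i,W_i)\in(0,1)\times(0,1)^{d-1}$ with density $c_0$. In these coordinates, every density in the model has the form

$$
p(u,w)=e^{a_\beta(u)}\,g\big(\lceil mS_\beta(u)\rceil,w\big),\qquad S_\beta=F_\beta\circ F_{\beta_0}^{-1},\quad a_\beta=\log S_\beta', \tag{3}
$$

for some $g\ge0$. Put $s=\dot\ell_{\beta_0}\circ F_{\beta_0}^{-1}$, with the derivative taken in $\beta$, and $v(u)=-\int_0^us$. As $\beta\to\beta_0$, uniformly on compact subsets of $(0,1)$, we have $a_\beta\to0$ and

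$$
\begin{aligned}
S_\beta(u)&=u-v(u)^T(\beta-\beta_0)+o(|\beta-\beta_0|),\\
a_\beta'(u)&=s'(u)^T(\beta-\beta_0)+o(|\beta-\beta_0|).
\end{aligned}\tag{4}
$$

The function $v$ is bounded. For $x\ne0$, the derivative of $v^Tx$ is nonzero almost everywhere, so every level set of $v^Tx$ has measure zero.

A *cut* of $\beta$ is a point $u$ with $mS_\beta(u)\in\mathbb Z$. Its *phase* is $mu$ modulo 1. Write $x=m(\beta-\beta_0)$. By (4), uniformly for bounded $x$ and for cuts $u$ in a compact subset of $(0,1)$,

$$
\text{phase}=v(u)^Tx+o(|x|)\pmod 1. \tag{5}
$$

**Definition 2.** Let $I\subset\mathcal U$ be a compact interval of positive length. Two sets $A,B\subset\Theta_1$ are *$\tau$-separated on $I$* if two disjoint open arcs of length $\tau$ can be removed from $\mathbb R/\mathbb Z$ so that the following holds. One remaining arc contains the phases of all cuts in $I$ of elements of $A$, and the other contains those of $B$.

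Sets that are $\tau$-separated are also $\tau'$-separated for every $\tau'<\tau$.

### 2.3 Separated sets cannot share the posterior mass

The removed arcs correspond to a row of thin strips in the sample space. Parameters in $A$ cannot distinguish strips 1 and 2, strips 3 and 4, and so on. Parameters in $B$ cannot distinguish strips 2 and 3, strips 4 and 5, and so on. If the two integrated likelihoods were comparable, each would therefore be insensitive to moving observations along the whole row. Consistency rules this out, because $c_0$ varies along the row.

The first lemma makes the middle step precise. It uses the tensorization idea familiar from maximal correlation (Witsenhausen, 1975).

**Lemma 1.** *Let $l_1,\ldots,l_N$ be independent and uniform on $\{1,\ldots,2L\}$. Let $\mathsf P$ and $\mathsf Q$ denote conditional expectation given $(\lceil l_i/2\rceil)_i$ and given $(\lfloor l_i/2\rfloor)_i$, respectively. Let $\mathsf E_T$ average over $(l_i)_{i\in T}$. If the independent random set $T$ contains each index independently with probability $L^{-2}$, then every complex function $\Phi$ of $(l_i)_i$ satisfies*

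$$
E|\mathsf Q\mathsf P\Phi|^2\le E|\mathsf E_T\Phi|^2 .
$$

**Proof:** Suppose first that $N=1$. The operator $\mathsf{PQP}$ vanishes on the kernel of $\mathsf P$. On the range of $\mathsf P$, it is the random walk on $\{1,\ldots,L\}$ that moves to each neighbor with probability $1/4$ and otherwise stays put. The eigenvalues of this walk are $\cos^2(\pi j/2L)$, $0\le j<L$. Since $\sin(\pi/2L)\ge1/L$,

$$
0\preceq\mathsf{PQP}\preceq(1-L^{-2})\,\mathrm{Id}+L^{-2}\,\mathsf E_{\{1\}} .
$$

Tensor powers preserve the order between positive semidefinite operators. The $N$th power of the right side is the average over $T$ of the orthogonal projections $\mathsf E_T$. Evaluating both quadratic forms at $\Phi$ gives the result. □

Fix $\eta_n\to0$. For $A\subset\Theta_1$, define

$$
Z(A)=\int_{\{\beta\in A,\ \|p-c_0\|_1\le\eta_n\}}\prod_{i=1}^np(U_i,W_i)\,d\Pi_n .
$$

When the posterior is consistent, we let $\eta_n$ decrease so slowly that $\{\|p-c_0\|_1>\eta_n\}$ has posterior mass $o_P(1)$.

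**Lemma 2.** *Let $I\subset\mathcal U$ be a compact interval of positive length. For each $\omega\ne0$ there is $\kappa(\omega)>0$, depending only on $\omega$, $c_0$ and $I$, with the following property. Fix $R,J>0$. Suppose that $A_n,B_n,B_n'$ lie within distance $R/m$ of $\beta_0$, and that $A_n$ and $B_n\cup B_n'$ are $(Jm^2/n)$-separated on $I$ for large $n$. Put*

$$
H_n=\log Z(A_n)-\tfrac12\log Z(B_n)-\tfrac12\log Z(B_n').
$$

*Then, for every prior,*

$$
\limsup_n\big|Ee^{\mathrm i\omega H_n}\big|\le e^{-\kappa(\omega)J},
$$

*where $e^{\mathrm i\omega H_n}$ is taken to be zero if one of the three integrals vanishes.*

**Proof:** Choose a compact box $\mathcal W\subset(0,1)^{d-1}$ of positive volume such that $c_0(\cdot,w)$ is nonconstant on $I$ for every $w\in\mathcal W$. Let $c_*=\min_{I\times\mathcal W}c_0>0$. By continuity,

$$
\phi=\frac1{|\mathcal W|}\int_{\mathcal W}\Big|\frac1{|I|}\int_Ic_0(u,w)^{\mathrm i\omega}\,du\Big|^2dw<1 .
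$$

The points $u$ for which $mu$ modulo 1 lies in a removed arc form open intervals of length $\sigma=Jm/n$. Discard a bounded number at the ends of $I$, and label those remaining in $I$ as $D_1<\cdots<D_{2L}$, where $L\sim m|I|$. We can choose the labels so that:

- no cut of $A_n$ lies in the convex hull of any $D_{2k-1}\cup D_{2k}$;
- no cut of $B_n\cup B_n'$ lies in any $D_l$ or in the convex hull of any $D_{2k}\cup D_{2k+1}$.

Let $\mu_n$ be the uniform distribution on $(\bigcup_lD_l)\times\mathcal W$. The true distribution is a mixture in which $\mu_n$ has weight $\pi_n=2L\sigma c_*|\mathcal W|$. Call an observation *marked* if it comes from this component. The number $N$ of marked observations has mean $n\pi_n=O(m^2)$.

A marked observation consists of three independent parts: the index $l_i$ of its strip, its offset within that strip, and $W_i$. We will apply Lemma 1 conditionally on everything except the $l_i$. With the convention $0^{\mathrm i\omega}=0$, put

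$$
\Phi=Z(A_n)^{\mathrm i\omega},\qquad \Psi=\{Z(B_n)Z(B_n')\}^{\mathrm i\omega/2}.
$$

*Step 1: approximate invariance.* Resample each $l_i$ given $\lceil l_i/2\rceil$, and let $U_i'$ be the new position. Then $|U_i'-U_i|\le1/m$. For $\beta\in A_n$, the factor $g$ in (3) is unchanged. By (4), the likelihood is multiplied by the exponential of

$$
(\beta-\beta_0)^T\sum_{i\text{ marked}}\{s(U_i')-s(U_i)\}+N\,o(m^{-2}),
$$

uniformly on $A_n$. Given the marks, the summands are independent, are $O(1/m)$, and have mean zero by exchangeability. Their sum is therefore $O_P(1)$. Since $|\beta-\beta_0|\le R/m$, the whole expression is $o_P(1)$ uniformly on $A_n$.

Thus resampling changes the bounded variable $\Phi$ by $o_P(1)$, and Jensen's inequality gives $E|\Phi-\mathsf P\Phi|^2\to0$. The same argument gives $E|\Psi-\mathsf Q\Psi|^2\to0$. Hence $E[\Phi\bar\Psi]=E[(\mathsf{QP}\Phi)\bar\Psi]+o(1)$, and by Lemma 1,

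$$
\big|Ee^{\mathrm i\omega H_n}\big|^2\le E|\mathsf E_T\Phi|^2+o(1). \tag{6}
$$

Here $|T|$ is binomial with parameters $n$ and $\pi_n/L^2$. It converges in law to a Poisson variable with mean $\lambda=2Jc_*|\mathcal W|/|I|$. Given $T$, the observations indexed by $T$ are i.i.d. from $\mu_n$ and independent of the others.

*Step 2: accuracy on the strips.* We claim that

$$
\int|p-c_0|\,d\mu_n\to0 \tag{7}
$$

uniformly over densities (3) with $|\beta-\beta_0|\le R/m$ and $\|p-c_0\|_1\le\eta_n$.

Let $G$ be an interval between consecutive cuts of $\beta$ that meets $I$. Its length is $(1+o(1))/m$. For $u,u'\in G$ and $w\in\mathcal W$, we have $p(u,w)=(1+o(1))p(u',w)$ and $c_0(u,w)=c_0(u',w)+o(1)$. Therefore

$$
|p-c_0|(u,w)\le2|p-c_0|(u',w)+o(1).
$$

Average over $u'\in G$, integrate with respect to $\mu_n$, and sum over $G$. Since $\mu_n(G\times\mathcal W)=O(1/m)$, the integral in (7) is at most $O(\eta_n)+o(1)$.

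*Step 3: the effect of finitely many observations.* Condition on $T$, with $|T|=k$ fixed. Let $Z^-$ be $Z(A_n)$ computed without the observations in $T$. If $Z^-=0$, then $\Phi=0$. Otherwise $Z(A_n)/Z^-$ is an average of products $\prod_{i\in T}p(U_i,W_i)$, with weights that do not depend on those observations.

By (7) and telescoping, this average differs from $\prod_{i\in T}c_0(U_i,W_i)$ by $o(1)$ in $L^1(\mu_n^k)$, uniformly in the weights. The latter product is at least $c_*^k$, so

$$
\Phi=(Z^-)^{\mathrm i\omega}\prod_{i\in T}c_0(U_i,W_i)^{\mathrm i\omega}+o_P(1),
$$

with a bounded error. Averaging a factor over $l_i$ gives a Riemann sum for $|I|^{-1}\int_Ic_0(u,W_i)^{\mathrm i\omega}du$. It follows that

$$
\limsup_nE\big[\,|\mathsf E_T\Phi|^2\ \big|\ |T|=k\big]\le\phi^k .
$$

Summing against the Poisson limit, the right side of (6) has limit superior at most $e^{-\lambda(1-\phi)}$. The lemma holds with $\kappa(\omega)=c_*|\mathcal W|(1-\phi)/|I|$. □

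**Lemma 3.** *Suppose that the posterior is consistent. Let $A_n,B_n$ lie within distance $R/m$ of $\beta_0$ and be $\tau_n$-separated on a fixed $I$, where $n\tau_n/m^2\to\infty$. Then*

$$
E\big[\Pi_n(\beta\in A_n\mid Y)\,\Pi_n(\beta\in B_n\mid Y)\big]\to0 .
$$

**Proof:** Take $B_n'=B_n$. Lemma 2 applies for every $J$, so $Ee^{\mathrm i\omega H_n}\to0$ for every $\omega\ne0$. Integrating in $\omega$ against the standard Cauchy density gives $Ee^{-|H_n|}\to0$, with the same convention for vanishing integrals. For $a,b\in(0,1]$ we have $ab\le\min(a/b,b/a)$. The product of the two posterior masses is therefore at most $e^{-|H_n|}+o_P(1)$. □

## 3 Bayesian inference using a fixed grid

### 3.1 The Bernstein–von Mises threshold

**Theorem 1.** *Assume (M) and (C).*

*(a) If $\liminf m/\sqrt n<\infty$, no prior has a posterior that is both consistent and has the BvM property.*

*(b) If $m/\sqrt n\to\infty$, and $c_0$ is positive and Lipschitz on $[0,1]^d$, some prior has both properties.*

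**Proof:** For (a), suppose that both properties hold, and pass to a subsequence on which $m\le M\sqrt n$. Put $b=1/(16M)$. Since $v\ne0$ almost everywhere, there are a vector $e$ and a compact interval $I\subset\mathcal U$ such that $b\le v^Te\le2b$ on $I$.

Let $A_n,B_n,B_n'$ be the balls of radius $\epsilon_n/\sqrt n$ centered at $\beta_0$, $\beta_0+e/\sqrt n$ and $\beta_0-e/\sqrt n$, where $\epsilon_n\to0$. By (5), the phases of $A_n$ are $o(m/\sqrt n)$. For large $n$, those of $B_n\cup B_n'$ have absolute value between $3bm/(4\sqrt n)$ and $1/4$. The sets are therefore separated by arcs of length

$$
\frac{bm}{2\sqrt n}\ge\frac b{2M}\cdot\frac{m^2}n .
$$

Lemma 2 gives $\limsup|Ee^{\mathrm iH_n}|<1$.

Now let $\epsilon_n$ decrease so slowly that the total variation error and the posterior mass of $\{\|p-c_0\|_1>\eta_n\}$ are both $o_P(\epsilon_n^{\dim\beta})$. Then the three integrals are proportional, up to factors $1+o_P(1)$, to the values of the $N(X_n,V)$ density at $0$, $e$ and $-e$. Hence $H_n\to e^TV^{-1}e/2$ in probability. This gives $|Ee^{\mathrm iH_n}|\to1$, a contradiction.

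For (b), give $\theta$ the uniform prior and fix $c=c_{0,m}$. We compare this model with the smooth model $\{p_{\theta,c_0}\}$. The score of the smooth model is the sum of the marginal scores and a bounded continuous term. Its information is continuous, and it is nonsingular because it dominates that of each marginal. By (1), uniformly consistent tests exist. The smooth model is thus locally asymptotically normal and satisfies the parametric BvM theorem (van der Vaart, 1998, Lemma 7.6 and Theorem 10.1).

Let $L_n(h)$ and $L_n'(h)$ be the likelihood ratios against $p_0$ at $\theta_0+h/\sqrt n$ in the two models. For each $\theta$, the Hellinger distance between $p_{\theta,c_0}$ and $p_{\theta,c_{0,m}}$ equals that between $c_0$ and $c_{0,m}$, which is $O(1/m)$. Thus

$$
E|L_n(h)-L_n'(h)|=O(\sqrt n/m)\to0 .
$$

On $\mathcal E_M$, inequality (2) supplies an integrable bound in $h$. Hence $\int|L_n-L_n'|\,dh\to0$ in probability. Local asymptotic normality keeps $\int L_n\,dh$ away from zero in probability, so the two posteriors of $h$ merge in total variation. Since $\|c_{0,m}-c_0\|_1\to0$, consistency follows as well. □

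The prior in (b) uses the true copula, and serves only to show that the threshold is exact. Part (a) shows that even this knowledge does not help on a coarser grid.

### 3.2 Collapse of the posterior distribution

Below the threshold, the posterior cannot spread its mass on the scale of the sampling error. Let $\Pi_n^2(\cdot\mid Y)$ be the law of two independent posterior draws $\beta,\beta'$.

**Theorem 2.** *Assume (M), (C) and $m=o(\sqrt n)$. Let $nr_n/m\to\infty$ and $mr_n\to0$; for example, $r_n=n^{-1/2}$. For every prior with a consistent posterior and all $\delta,R>0$,*

$$
E\,\Pi_n^2\big(|\beta-\beta_0|\le Rr_n,\ |\beta'-\beta_0|\le Rr_n,\ |\beta-\beta'|\ge\delta r_n\ \big|\ Y\big)\to0 .
$$

**Proof:** Given $z\neq z'$, choose $u\in\mathcal U$ with $v(u)^Tz\ne v(u)^Tz'$. Take a short interval $I$ around $u$, and small balls $A$ and $B$ around $z$ and $z'$. By (5), the sets $\beta_0+r_nA$ and $\beta_0+r_nB$ are $bmr_n$-separated on $I$ for some $b>0$. Lemma 3 applies because $nr_n/m\to\infty$. Finitely many such products $A\times B$ cover the compact set $\{|z|\le R,\ |z'|\le R,\ |z-z'|\ge\delta\}$. □

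In particular, a consistent posterior that contracts at rate $n^{-1/2}$ satisfies $\sqrt n|\beta-\beta'|\to0$ in probability. On the relevant scale, it treats the unknown marginal as known.

### 3.3 Coverage of credible intervals

Let $\xi_\beta(u)=F_\beta^{-1}(u)$. Fix $\alpha\in(0,1)$, and let $\mathrm{CI}_n(u)$ be the interval between the $\alpha/2$ and $1-\alpha/2$ posterior quantiles of $\xi_\beta(u)$. For a scalar location parameter, covering $\xi_{\beta_0}(u)$ is the same as covering $\beta_0$.

A prior may put all its mass on one value of $\beta$, so a statement about all priors must let the truth vary. We fix $c_0$ and the other marginals, let $\beta_0$ range over an open set $O\subset\Theta_1$, and use the same prior for all $\beta_0\in O$.

**Theorem 3.** *Assume (M), (C) and $m=o(\sqrt n)$, and that the true distribution $P_{\beta_0}$ is Lipschitz in $\beta_0\in O$ for the Hellinger distance. Suppose that, for each $\beta_0\in O$, the posterior is consistent and*

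$$
\Pi_n(|\beta-\beta_0|>R_n/m\mid Y)\to0\ \text{ in probability whenever }R_n\to\infty. \tag{8}
$$

*Then*

$$
\int_O\int_{\mathcal U}P_{\beta_0}\big(\xi_{\beta_0}(u)\in\mathrm{CI}_n(u)\big)\,du\,d\beta_0\to0 .
$$

Condition (8) is much weaker than contraction at rate $n^{-1/2}$. A posterior that violates it has a worse rate than an analysis that ignores the copula.

**Proof:** Fix $\delta>0$. A covering interval either contains both points $\xi_{\beta_0}(u)\pm\delta/\sqrt n$, or has an endpoint within $\delta/\sqrt n$ of $\xi_{\beta_0}(u)$. We treat these events in turn.

*The first event.* Fix $\beta_0$ and $R$. Write $x=m(\beta-\beta_0)$ and $x'=m(\beta'-\beta_0)$. Let $\mathcal S_n(u)$ be the set of pairs with $|x|,|x'|\le R$ and

$$
\xi_\beta(u)\le\xi_{\beta_0}(u)-\delta/\sqrt n,\qquad\xi_{\beta'}(u)\ge\xi_{\beta_0}(u)+\delta/\sqrt n .
$$

We show that

$$
\int_{\mathcal U}E\,\Pi_n^2(\mathcal S_n(u)\mid Y)\,du\to0. \tag{9}
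$$

For $\gamma>0$, call a pair *regular at $u$* if

$$
|v(u)^Tx|\ge\gamma|x|,\qquad|v(u)^Tx'|\ge\gamma|x'|,\qquad\operatorname{dist}\big(v(u)^T(x'-x),\mathbb Z\setminus\{0\}\big)\ge\gamma .
$$

The measure of the set of $u$ at which a given pair is not regular tends to zero with $\gamma$, uniformly over $|x|,|x'|\le R$. Otherwise, compactness and the reverse Fatou lemma would produce a level set of $v^Tz$ of positive measure, with $z\neq0$. By Fubini's theorem and dominated convergence, it is therefore enough to fix $u\in\mathcal U$ and $\gamma$, and to show that the regular pairs in $\mathcal S_n(u)$ have vanishing expected posterior mass.

The gradient of $\xi_\beta(u)$ at $\beta_0$ is a positive multiple of $v(u)$. Hence, for some $b>0$ and all large $n$, these pairs satisfy

$$
v(u)^Tx\le-\gamma|x|,\qquad v(u)^Tx'\ge\gamma|x'|,\qquad|x|,|x'|\ge bm/\sqrt n. \tag{10}
$$

Put $r=1/(8\sup|v|)$. The pairs satisfying (10) and $|x|,|x'|\le r$ form a product $A_n\times B_n$. Choose $I$ around $u$ so that $|v-v(u)|\le\gamma/4$ on $I$. By (5), the phases of $B_n$ lie in $[\gamma bm/(2\sqrt n),1/4]$, and those of $A_n$ lie in the reflection of this interval about zero. Lemma 3 applies because $\sqrt n/m\to\infty$.

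For the remaining regular pairs, (10) gives $v(u)^T(x'-x)\ge\gamma r$. They therefore lie in the fixed compact set

$$
\big\{|x|,|x'|\le R:\ \operatorname{dist}(v(u)^T(x'-x),\mathbb Z)\ge\gamma\min(1,r)\big\}.
$$

By (5), each point of this set has a product neighborhood whose factors are separated, on a short interval around $u$, by arcs of constant length. Since $n/m^2\to\infty$, Lemma 3 and a finite cover complete the proof of (9).

If the first event occurs and $\Pi_n(|x|>R\mid Y)\le\alpha/4$, then $\Pi_n^2(\mathcal S_n(u)\mid Y)\ge\alpha^2/16$. Use (9), and then let $R\to\infty$ using (8). The probability of the first event, integrated over $u$, tends to zero for each $\beta_0$. Dominated convergence allows us to integrate over $O$.

*The second event.* We use the averaging argument that limits superefficiency (Le Cam, 1953). By Fubini's theorem, for almost every $u$ the gradient of $\beta\mapsto\xi_\beta(u)$ is nonzero almost everywhere. Fix such a $u$. Up to a set of arbitrarily small measure, $O$ is covered by finitely many closed cubes $O'\subset O$ on which the derivative in some coordinate direction $e$ is bounded away from zero.

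Let $T_n$ be an endpoint of $\mathrm{CI}_n(u)$, and let $G_\beta$ be the event $|T_n-\xi_\beta(u)|\le\delta/\sqrt n$. For $0\le t\le\sqrt{\delta/n}$, the laws of the sample under $\beta$ and $\beta+te$ are within $O(\sqrt\delta)$ in total variation. Thus

$$
\int_{O'}P_\beta(G_\beta)\,d\beta\le O(\sqrt\delta)+\sqrt{n/\delta}\int_0^{\sqrt{\delta/n}}\!\int_{O'}P_{\beta+te}(G_\beta)\,d\beta\,dt .
$$

Substitute $\tilde\beta=\beta+te$. For fixed data and fixed $\tilde\beta$, the values of $t$ for which $\tilde\beta-te\in O'$ and $G_{\tilde\beta-te}$ occurs have measure $O(\delta/\sqrt n)$. The right side is therefore $O(\sqrt\delta)$, uniformly for large $n$.

Hence $\limsup_n\int_OP_\beta(G_\beta)\,d\beta\to0$ as $\delta\to0$. Integrating over $u$, by the reverse Fatou lemma and dominated convergence, completes the proof. □

## 4 Bayesian inference using an anchored grid

### 4.1 The model

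The failure comes from cuts that move through the data, so we now hold them still. Partition the support of each variable into intervals, called *bins*, that depend on $n$ but not on $\theta$ or the data. Their products form $K$ cells. Let $r_{j,\theta}(y)$ be the $F_{j,\theta}$-probability of the bin containing $y$. Let $\mathcal T(\theta)$ be the polytope of tables $t=(t_B)$ of cell probabilities whose marginals are these bin probabilities.

**Definition 3.** The *anchored model* consists of the densities

$$
p_{\theta,t}(y)=t_B\prod_{j=1}^d\frac{f_{j,\theta}(y_j)}{r_{j,\theta}(y_j)}\quad\text{for }y\text{ in cell }B,\qquad t\in\mathcal T(\theta).
$$

The marginals of $p_{\theta,t}$ are exactly the $F_{j,\theta}$. Its copula is grid-uniform, on the image of the partition under these marginals. Rectangle exchanges still update $t$ given $\theta$. A move from $\theta$ to $\theta'$ can be proposed by adding to $t$ the difference of the two independence tables.

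The construction has several precedents. Berger and Guglielmi (2001) used a parameter-free partition for Pólya trees. Bickel et al. (1991) used shrinking partitions for efficient estimation with known marginals. Bornn et al. (2019) placed priors on probability vectors subject to parameter-dependent constraints.

The polytopes $\mathcal T(\theta)$ lie in parallel affine spaces. With respect to $d\theta$ and Lebesgue measure on these spaces, we take a joint prior density proportional to

$$
\pi(\theta)\exp\{-V_n(\theta,t)\}. \tag{11}
$$

Here $\pi$ is positive and continuous, and $V_n$ is Lipschitz with constant $O(K)$ for the norm $|\theta|+\|t\|_1$. The choice $V_n=0$ is allowed.

Let $q=(q_B)$ be the true cell probabilities, and let $q_*=\min_Bq_B$. We replace (C) by two conditions.

**(A1)** The largest true probability of a bin tends to zero, and $nq_*^4\to\infty$.

**(A2)** There is $\lambda>0$ such that $\operatorname{Var}\sum_j\psi_j(y_j)\ge\lambda\sum_j\operatorname{Var}\psi_j(y_j)$ under $p_0$, for all square-integrable $\psi_j$.

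Condition (A2) holds whenever $c_0\ge\lambda$. For $d=2$, it says that the maximal correlation is less than one. If $c_0\ge\lambda$ and the bins have probabilities of order $1/m$, then (A1) holds when $m\to\infty$ and $m^{4d}=o(n)$.

### 4.2 An efficient Bernstein–von Mises theorem

Let $\mathcal H\subset L^2(p_0)$ be the space of centered additive functions $\sum_j\psi_j(y_j)$. It is closed by (A2). By (A2) and the Riesz theorem, there is a unique vector $\tilde\ell$ of elements of $\mathcal H$ such that

$$
E[\tilde\ell\mid y_j]=\dot\ell_{j,\theta_0}(y_j),\qquad j=1,\ldots,d.
$$

Put $\tilde{\mathcal I}=E\tilde\ell\tilde\ell^T$ and $\Delta_n=n^{-1/2}\sum_i\tilde\ell(Y_i)$. The matrix $\tilde{\mathcal I}$ dominates the information of each marginal, so it is nonsingular.

Any score for $\theta$ has these conditional expectations, so its projection on $\mathcal H$ is $\tilde\ell$. The centered functions orthogonal to $\mathcal H$ are the directions that preserve all marginals. Thus $\tilde\ell$ is the efficient score, and $\tilde{\mathcal I}^{-1}$ is the semiparametric bound (compare Bickel et al., 1991; Medovikov et al., 2024).

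Write $\theta=\theta_0+h/\sqrt n$, and let $\hat t$ be the table of cell frequencies. Up to a factor free of the parameters, the likelihood is $\exp\{\Lambda(h)+G(t)\}$, where

$$
\Lambda(h)=\sum_{i,j}\log\frac{f_{j,\theta}/r_{j,\theta}}{f_{j,\theta_0}/r_{j,\theta_0}}(Y_{ij}),\qquad G(t)=n\sum_B\hat t_B\log\frac{t_B}{\hat t_B}.
$$

Let $\|\cdot\|$ denote the norm of $L^2(p_0)$, and let $E_n$ denote conditional expectation given the bin of the variable in question. By (A1), $E_n\psi\to\psi$ in $L^1$ for integrable $\psi$, and in $L^2$ for square-integrable $\psi$. By (M), the remainders in the first-order expansions of the bin probabilities have absolute sum $O(|h|^2/n)$. Hence

$$
\Big\|\sqrt n\Big(\frac{r_{j,\theta}}{r_{j,\theta_0}}-1\Big)-h^TE_n\dot\ell_{j,\theta_0}\Big\|=O\Big(\frac{|h|^2}{\sqrt{nq_*}}\Big). \tag{12}
$$

**Lemma 4.** *Under (M) and (A1), $\Lambda(h)\le o_P(1)(1+|h|^2)$ uniformly in $h$. Moreover, $\Lambda(h)\to0$ in probability for each fixed $h$.*

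**Proof:** Consider one marginal, and omit $j$. With $D=\ell_\theta-\ell_{\theta_0}$, we have $r_\theta/r_{\theta_0}=E_ne^D$. The contribution of this marginal to $\Lambda(h)$ is

$$
\sum_i(D-E_nD)(Y_i)-\sum_i(\log E_ne^D-E_nD)(Y_i).
$$

By Taylor's formula, the absolute value of the first sum is at most

$$
|h|\,\Big|\frac1{\sqrt n}\sum_i(\dot\ell_{\theta_0}-E_n\dot\ell_{\theta_0})(Y_i)\Big|+|h|^2\sup_{\theta'}\Big|\frac1n\sum_i(\ddot\ell_{\theta'}-E_n\ddot\ell_{\theta'})(Y_i)\Big| .
$$

The first coefficient tends to zero in $L^2$. The average in the second tends to zero in $L^1$ for each $\theta'$. So does its supremum, because (M) gives finitely many $L^1$ brackets of any prescribed size, and $E_n$ preserves brackets and their sizes.

The second sum is nonnegative by Jensen's inequality, which proves the uniform bound. Its expectation is $n$ times the difference between two Kullback–Leibler divergences: that between $f_{\theta_0}$ and $f_\theta$, and that between their bin probabilities. For fixed $h$, both scaled divergences tend to $\frac12\|h^T\dot\ell_{\theta_0}\|^2$. For the first this follows from (M). For the second it follows from (12) and the uniform bound $|r_\theta/r_{\theta_0}-1|=O(1/(\sqrt nq_*))=o(1)$. Thus the second sum tends to zero in probability. □

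**Theorem 4.** *Assume (M), (A1) and (A2), and use the prior (11). The total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$ and*

$$
N\big(\tilde{\mathcal I}^{-1}\Delta_n,\ \tilde{\mathcal I}^{-1}\big)
$$

*tends to zero in probability. The posterior of $p_{\theta,t}$ is consistent in $L^1$.*

**Proof:** By (A1), we can choose $\varrho=\varrho_n$ with $\varrho^2q_*\to\infty$ and $\varrho^3/\sqrt{nq_*}\to0$. In particular, $K\le1/q_*=o(\varrho^2)$. Inequalities below hold with probability tending to one.

*Step 1: the likelihood of the table.* Represent $t$ and $\hat t$ by the centered step functions

$$
\zeta=\sqrt n\,(t-\hat t)/q,\qquad\hat\zeta=\sqrt n\,(\hat t-q)/q .
$$

We have $E\|\hat\zeta\|^2\le K$, so $\|\hat\zeta\|=o_P(\varrho)$. A step function is bounded by its norm divided by $\sqrt{q_*}$. Hence, for $\|\zeta\|\le\varrho$, all the ratios $\hat t_B/q_B$ and $t_B/\hat t_B$ are $1+o_P(\varrho^{-2})$, uniformly. Expanding the logarithm gives the first statement in

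$$
G=-\tfrac12\|\zeta\|^2+o_P(1)\ \text{ uniformly on }\|\zeta\|\le\varrho,\qquad G\le-\tfrac13\varrho\|\zeta\|\ \text{ on }\|\zeta\|>\varrho. \tag{13}
$$

The second follows from the first because $G$ is concave and vanishes at $\zeta=0$. We set $G=-\infty$ for tables with a negative entry.

Normalize the penalty so that $V_n(\theta_0,q)=0$. Then $V_n=O(K)$ everywhere. When $|h|,\|\zeta\|\le\varrho$, we have $V_n=O(K\varrho/\sqrt n)=o(1)$.

*Step 2: the marginal constraints.* Let $\mathcal H_n$ be the space of centered additive step functions, and let $\operatorname{pr}_n$ be the projection onto it. Let $\mathcal Z$ be its orthogonal complement among the centered step functions, and let $\nu=\dim\mathcal Z\le K$. The marginal constraints say exactly that $\zeta=\zeta_h+z$ with $z\in\mathcal Z$, where $\zeta_h\in\mathcal H_n$ is determined by $h$.

For $\psi=\sum_j\psi_j\in\mathcal H_n$ with centered $\psi_j$, (12) and (A2) give

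$$
\langle\zeta+\hat\zeta,\psi\rangle=\sum_j\Big\langle\sqrt n\Big(\frac{r_{j,\theta}}{r_{j,\theta_0}}-1\Big),\psi_j\Big\rangle=\langle h^T\tilde\ell,\psi\rangle+O\Big(\frac{|h|^2}{\sqrt{nq_*}}\Big)\|\psi\| .
$$

Thus $\zeta_h=\operatorname{pr}_n(h^T\tilde\ell-\hat\zeta)$, up to an error of norm $O(|h|^2/\sqrt{nq_*})$. Also $\operatorname{pr}_n\tilde\ell\to\tilde\ell$ in $L^2$, so

$$
\langle\operatorname{pr}_n\tilde\ell,\hat\zeta\rangle=n^{-1/2}\sum_i\operatorname{pr}_n\tilde\ell(Y_i)=\Delta_n+o_P(1).
$$

Fix a small $\epsilon>0$. Uniformly for $|h|\le\epsilon\varrho$, we obtain $\|\zeta_h\|\le\varrho/4$ and

$$
\|\zeta_h\|^2-\|\zeta_0\|^2=h^T\tilde{\mathcal I}h-2h^T\Delta_n+o_P(1)(1+|h|^2). \tag{14}
$$

*Step 3: integrating out the table.* Put $\mathcal M(h)=(2\pi)^{-\nu/2}\int_{\mathcal Z}e^{G-V_n}\,dz$. We use the bound

$$
\int_{\mathbb R^\nu}e^{-a|z|}\,dz\le(2\sqrt\nu/a)^\nu,
$$

whose right side is eventually at most one when $a$ is a fixed positive multiple of $\varrho$.

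Let $|h|\le\epsilon\varrho$. The region $\|\zeta\|\le\varrho$ contains the ball $\|z\|\le\varrho/2$, whose standard Gaussian measure tends to one. By (13), this region contributes $(1+o_P(1))e^{-\|\zeta_h\|^2/2}$, which is at least $e^{-\varrho^2/32}/2$. Its complement contributes at most $e^{O(K)-\varrho^2/6}$. Hence, uniformly for $|h|\le\epsilon\varrho$,

$$
\mathcal M(h)=(1+o_P(1))\,e^{-\|\zeta_h\|^2/2}. \tag{15}
$$

Now let $|h|>\epsilon\varrho$. Within a bin, $F_{j,\theta}-F_{j,\theta_0}$ varies by at most $|\theta-\theta_0|$ times the integral of $\sup_{\theta'}|\dot f_{j,\theta'}|$ over the bin. These integrals tend to zero uniformly, by (M) and (A1). Thus (1) gives $\|t-q\|_1\ge b_0|h|/(2\sqrt n)$ for all $t\in\mathcal T(\theta)$.

Since $\|\hat t-q\|_1=o_P(\varrho/\sqrt n)$, Pinsker's inequality gives $G\le-4b|h|^2$ for a constant $b>0$. Apply this bound to one half of $G$ and (13) to the other half. This yields $\mathcal M(h)\le e^{-2b|h|^2+O(K)}$. By (15), $\mathcal M(0)\ge e^{-O_P(K)}$, so

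$$
\mathcal M(h)/\mathcal M(0)\le e^{-b|h|^2}\qquad\text{for }|h|>\epsilon\varrho. \tag{16}
$$

*Step 4: conclusion.* The posterior density of $h$ is proportional to $\pi(\theta)e^{\Lambda(h)}\mathcal M(h)/\mathcal M(0)$. By Lemma 4 and (14)–(16), for each fixed $h$ this function equals

$$
\pi(\theta_0)\exp\{h^T\Delta_n-h^T\tilde{\mathcal I}h/2\}+o_P(1).
$$

It is also bounded everywhere by $O_P(1)e^{-b'|h|^2}$ for some $b'>0$. Dominated convergence, on events of arbitrarily high probability, gives the total variation limit.

The same bounds show that the posterior concentrates on $\{|h|,\|\zeta\|\le\varrho\}$. On this set,

$$
\|p_{\theta,t}-p_{\theta_0,q}\|_1\le\|t-q\|_1+2\sum_j\|f_{j,\theta}-f_{j,\theta_0}\|_1=o_P(1).
$$

Finally, $\|p_{\theta_0,q}-p_0\|_1$ is the distance between $c_0$ and its cellwise average on a grid of vanishing mesh. It tends to zero, which proves consistency. □

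Since $\Delta_n$ converges in law to $N(0,\tilde{\mathcal I})$, equal-tailed credible intervals have asymptotically exact coverage for every smooth function of $\theta$ with nonzero gradient at $\theta_0$.

## 5 Illustrations

We return to the fixed grid and verify the hypotheses of Section 3 for the priors in current use. Let $\theta$ have a positive continuous prior density. Independently, let $c$ have a density on $\mathcal C_m$ whose logarithm has oscillation $O(m^d)$. We call such a prior *standard*.

The flat prior of Guillotte and Perron (2012) is standard. So is the intrinsic autoregressive prior of Kuschinski and Jara (2021) with fixed $\alpha^\star$, with or without hierarchical centering. Indeed, its penalty is $\alpha^\star m^d/2$ times a quadratic form in differences of cell probabilities, and this form is bounded uniformly in $m$.

**Lemma 5.** *Let $\epsilon_n^2=\int c_0\log(c_0/c_{0,m})+m^d(\log n)/n$. If $\epsilon_n\to0$, a standard prior has a consistent posterior. Moreover, $\Pi_n(|\theta-\theta_0|>R_n\epsilon_n\mid Y)\to0$ in probability whenever $R_n\to\infty$.*

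**Proof:** We follow the prior mass and testing method of Ghosal et al. (2000). Consider the parameters with $|\theta-\theta_0|\le n^{-3}$ and

$$
c=(1-2/n)c_{0,m}+1/n+g/n,\qquad g\in\mathcal C_m .
$$

These copulas form a copy of $\mathcal C_m$ scaled by $1/n$, so the set has prior mass at least $\exp\{-O(m^d\log n)\}$.

On this set, $1/n\le c\le n$ for large $n$. Replacing $\theta_0$ by $\theta$ changes the cell of an observation with probability $O(mn^{-3})$. Hence $E\log(p_0/p_{\theta,c})\le\int c_0\log(c_0/c_{0,m})+O(1/n)$. The negative part of $\sum_i\log(p_0/p_{\theta,c})(Y_i)$ has mean at most one. The inequalities of Jensen and Markov therefore give

$$
\int\prod_i\frac{p_{\theta,c}}{p_0}(Y_i)\,d\Pi_n\ge\exp\{-O_P(n\epsilon_n^2)\}. \tag{17}
$$

Together with (2), this proves the claim about $\theta$.

Next, $\|p_{\theta,c}-p_{\theta',c'}\|_1\le\|c-c'\|_1+O(m^{d+1}|\theta-\theta'|)$. The part of the model at distance more than $\epsilon$ from $p_0$ can thus be covered by $e^{O(m^d)}=e^{o(n)}$ balls of radius $\epsilon/4$, centered in that part. For a center $p_1$, the frequency of $\{p_1>p_0\}$ tests $p_0$ against its ball with exponentially small errors, by Hoeffding's inequality. Combining these tests with (17) proves consistency. □

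Suppose that $\int c_0\log c_0<\infty$, as for the Gaussian and Clayton copulas. The first term of $\epsilon_n^2$ equals $\int c_0\log c_0-\int c_{0,m}\log c_{0,m}$, and it tends to zero by Fatou's lemma. If $c_0$ is positive and Lipschitz on the closed cube, as for the Frank copula, this term is $O(m^{-2})$. In that case the model with known copula has bounded information, so it is Lipschitz for the Hellinger distance. Theorems 1–3 now give the following.

**Corollary 1.** *Assume (M) and (C), use a standard prior, and let $m\to\infty$.*

*(a) If $\int c_0\log c_0<\infty$ and $m^d\log n=o(n)$, the posterior is consistent, fails the BvM property, and satisfies the conclusion of Theorem 2.*

*(b) If $c_0$ is positive and Lipschitz on $[0,1]^d$ and $m^{d+2}\log n=O(n)$, the average coverage in Theorem 3 tends to zero at every credibility level.*

Part (b) includes $m\asymp(n/\log n)^{1/(d+2)}$, the usual choice for balancing approximation and estimation errors. By contrast, the flat and autoregressive penalties both satisfy the Lipschitz condition in (11). On an anchored grid satisfying (A1), the same penalties give efficient intervals with asymptotically exact coverage for these copulas.

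## 6 Concluding remarks

A class of copulas can be dense, and give a consistent posterior, while being unable to quantify uncertainty about the marginals. For equally spaced grid-uniform copulas, the obstruction belongs to the class itself. No prior restores a normal limit until the number of intervals per axis exceeds $\sqrt n$ in order. Anchoring the grid removes the obstruction while keeping exact marginals, grid-uniform copulas and rectangle exchanges.

The arguments of Section 2 use only the form (3). The negative results therefore remain valid when the other marginals are modeled nonparametrically.

Several questions remain open. We have treated a deterministic, equally spaced grid, and do not cover priors that also randomize the grid. The growth condition in (A1) is probably not optimal. Finally, Theorem 4 concerns the marginal parameters. A corresponding result for measures of association would also have to control the bias from discretizing the copula.

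## References

Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. *The Annals of Statistics*, 35:543–574.

Berger, J. O. and Guglielmi, A. (2001). Bayesian and conditional frequentist testing of a parametric model versus nonparametric alternatives. *Journal of the American Statistical Association*, 96:174–184.

Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *The Annals of Statistics*, 40:206–237.

Bickel, P. J., Ritov, Y., and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *The Annals of Statistics*, 19:1316–1346.

Bornn, L., Shephard, N., and Solgi, R. (2019). Moment conditions and Bayesian non-parametrics. *Journal of the Royal Statistical Society, Series B*, 81:5–43.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *The Annals of Statistics*, 43:2353–2383.

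Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *The Annals of Statistics*, 14:1–26.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics*, 28:500–531.

Guillotte, S. and Perron, F. (2012). Bayesian estimation of a bivariate copula using the Jeffreys prior. *Bernoulli*, 18:496–519.

Jun, S. J., Pinkse, J., and Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: Improved convergence rates and rate-adaptive inference. *Journal of Econometrics*, 187:201–216.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics*, 18:191–219.

Kuschinski, N. and Jara, A. (2021). Grid-uniform copulas and rectangle exchanges: Bayesian model and inference for a rich class of copula functions. arXiv:2109.03768.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1:277–330.

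Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18:1269–1283.

Medovikov, I., Panchenko, V., and Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Smith, M. S., Yu, W., Nott, D. J., and Frazier, D. (2023). Cutting feedback in misspecified copula models. arXiv:2310.03521.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28:100–113.
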